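\documentclass[journal]{IEEEtran}
\usepackage{amssymb, amsmath, amsthm}
\newtheorem{propn}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}

\title{Gaussian Privacy-Utility Tradeoffs\\ from the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Tripathy, Wang, and Ishwar for the least mutual information that a data release must leak about a sensitive Gaussian variable, when it approximates a correlated useful variable in mean square and may depend on both. A rotation of two independent normal variables exhibits the optimal release together with a linear adversary. One use of the triangle inequality shows that this adversary does at least as well against every other feasible release. No optimization problem has to be solved. We also prove their scalar and vector formulas for mechanisms that see only the useful data.
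\end{abstract}

\section{Introduction}

This paper concerns the release of useful data $Y$ that is correlated with sensitive data $X$. In the information-theoretic formulation of~\cite{RFD,CF,BWI}, a mechanism outputs $Z$ so as to make the leakage $I(X;Z)$ as small as a budget on the distortion between $Y$ and $Z$ permits. Tripathy, Wang, and Ishwar~\cite{TWI} learn such mechanisms by adversarial training, and measure them against exact tradeoffs that they derive for Gaussian data and squared error.

These tradeoffs are the three propositions of~\cite{TWI}. The first two treat mechanisms that observe $Y$ alone. We take the third, in which the mechanism observes both $X$ and $Y$, as the main theorem. Its difficulty is that the error $Y-Z$ may be correlated with the part of $X$ that $Y$ does not explain. For unit variances, correlation $\cos\theta$, and distortion budget $\sin^2\alpha$, it says that the least leakage is
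\[
-\log\sin(\theta+\alpha)
\]
until $\theta+\alpha$ reaches $\pi/2$, and is zero from then on.

\subsection{Related Work}

The proof in~\cite{TWI} bounds the leakage of each release through the best linear estimate of $X$ from that release. This leaves the ratio $(\E[XZ])^2/\E[Z^2]$ to be minimized over a ball in $L^2$. The ratio is written in three coordinates, and successive reductions place a minimizer in a plane, on a circle, and at a point of tangency. A quadratic equation is then solved and its roots are compared. The authors also interpret the answer by a planar picture, and our angles are those of their picture.

Earlier, Akyol, Langbort, and Ba\c{s}ar~\cite[Thm.~2]{ALB} treated the scalar problem with the objective and the constraint exchanged, and found an essentially unique linear solution. They reduce to jointly Gaussian releases, exclude added noise by a Lagrangian argument, and solve a quadratic equation. When privacy is measured by estimation error, the corresponding tradeoff is obtained in~\cite{KGY} by diagonalizing a quadratic form, and in~\cite[Sec.~5.3]{ZDA} through a Lagrangian problem.

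Our two tools are old. The entropy bound in Lemma~\ref{lem:adv} is textbook material~\cite[Ch.~8]{CT}, and is the Gaussian case of the variational bound of~\cite{BA}. It is already used with a fixed estimator in~\cite{TWI}, for the scalar case where only $Y$ is observed. Bounding a perturbed regression residual by the triangle inequality, with equality for a perturbation parallel to the residual, is the basic step of robust least squares; see El Ghaoui and Lebret~\cite{EL} and Xu, Caramanis, and Mannor~\cite[Thm.~1]{XCM}.

\subsection{Contributions and Paper Outline}

Our contribution is a proof of the main theorem in which the adversary is chosen before the release. With the coefficient $a$ fixed, the error $X-aZ$ is affine in $Z$, and the whole minimization over releases is replaced by the single estimate~\eqref{eq:key}. We need no reduction to Gaussian or planar releases, and no multipliers, eigenvectors, or roots of equations. Uniqueness is the equality case of the same estimate. For the vector proposition, we dispense with the componentwise Markov chains and the Karush--Kuhn--Tucker conditions used in~\cite{TWI}.

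Section~\ref{sec:setup} sets up the problem and proves the entropy bound. Section~\ref{sec:PU} states the three tradeoffs, numbered as in~\cite{TWI}, and Appendix~\ref{sec:proofs} proves them. A reader interested only in the main theorem needs just Lemma~\ref{lem:adv} and Appendix~\ref{app:FD}.

\section{Problem Formulation and Method}\label{sec:setup}

\subsection{The Tradeoff Problem}

The attributes $X\in\mathbb{R}^m$ and $Y\in\mathbb{R}^n$ are jointly Gaussian with mean zero. A mechanism is an arbitrary kernel $P_{Z|W}$ with output in $\mathbb{R}^n$. Its input is either $W=Y$ (\emph{useful data only}) or $W=(X,Y)$ (\emph{full data}). For a budget $\delta\ge0$, the problem is
\begin{equation}\label{eq:pp}
\min_{(X,Y)\leftrightarrow W\leftrightarrow Z} I(X;Z)
\quad\text{s.t.}\quad \sum_{i=1}^n\|Y_i-Z_i\|^2\le\delta .
\end{equation}
Throughout, $\|V\|:=(\E[V^2])^{1/2}$ is the $L^2$ norm of a real random variable, logarithms are natural, and $-\log0=\infty$.

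\subsection{Leakage Certified by a Fixed Adversary}

Any guess $g(Z)$ of $X$ gives a lower bound on the leakage.

\begin{lemma}\label{lem:adv}
Let $X\sim\Nor(0,I_m)$, let $Z$ be any random vector, and let $R=X-g(Z)$ be square integrable. Then
\[
I(X;Z)\ge-\sum_{i=1}^m\log\|R_i\| .
\]
Equality holds if each $R_i$ is a centered Gaussian and $R_1,\dots,R_m,Z$ are mutually independent.
\end{lemma}

\begin{proof}
If some $R_i$ vanishes almost surely, then $X_i$ is a function of $Z$ and both sides are infinite. Otherwise,
\[
h(X|Z)=h(R|Z)\le\sum_i h(R_i)\le\sum_i\tfrac12\log\big(2\pi e\|R_i\|^2\big),
\]
since conditioning reduces entropy and the centered Gaussian has the largest entropy for its second moment. Subtract this from $h(X)=\frac m2\log(2\pi e)$. Under the stated conditions both inequalities are equalities.
\end{proof}

\section{Optimum Tradeoffs for Gaussian Attributes}\label{sec:PU}

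\begin{propn}\label{prop:UD}
(Useful data only, scalars)
Let $X,Y$ have positive variances $\sigma_X^2,\sigma_Y^2$ and correlation $\rho\in[-1,1]$, and put $d=\min\{1,\delta/\sigma_Y^2\}$. For $W=Y$, the minimum in~\eqref{eq:pp} is
\[
-\tfrac12\log(1-\rho^2+\rho^2d).
\]
It is attained by $Z=(1-d)Y+U$, with $U\sim\Nor(0,\sigma_Y^2d(1-d))$ independent of $(X,Y)$.
\end{propn}

This result goes back to~\cite{RFD,SRP}. Its proof, in Appendix~\ref{app:UD}, is essentially that of~\cite{TWI}, and is included because the vector case reuses it.

For vectors, the hypotheses of~\cite{TWI} amount to $\Sigma_X\succ0$, $\Sigma_Y=cI_n$ with $c>0$, and positivity of the $k:=\min\{m,n\}$ singular values $\rho_i$ of $c^{-1/2}\Sigma_X^{-1/2}\Sigma_{XY}$. Let $A\Lambda B^\top$ be a singular value decomposition of this matrix. Replacing $X,Y,Z,\delta$ by
\[
A^\top\Sigma_X^{-1/2}X,\quad B^\top Y/\sqrt c,\quad B^\top Z/\sqrt c,\quad \delta/c
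\]
preserves leakage and feasibility, and brings the problem to the following form.

\begin{propn}\label{prop:vec}
(Useful data only, vectors)
Let $X,Y$ have covariances $I_m,I_n$ and a diagonal cross-covariance with entries $\rho_1,\dots,\rho_k\in(0,1]$. Put
\[
w_i=\rho_i^{-2}-1,\qquad \delta_i=\min\{1,\max\{0,t-w_i\}\},
\]
where $t\ge0$ is such that $\sum_{i\le k}\delta_i=\min\{\delta,k\}$. For $W=Y$, the minimum in~\eqref{eq:pp} is
\[
-\frac12\sum_{i=1}^k\log(1-\rho_i^2+\rho_i^2\delta_i).
\]
It is attained by $Z_i=(1-\delta_i)Y_i+U_i$ for $i\le k$ and $Z_i=Y_i$ for $i>k$, with $U_i\sim\Nor(0,\delta_i(1-\delta_i))$ independent of each other and of $(X,Y)$.
\end{propn}

Such a $t$ exists by continuity. The truncation at $0$ appears in the proof in~\cite{TWI}, though not in the statement there. Appendix~\ref{app:vec} contains our proof. We now come to the main theorem.

\begin{propn}\label{prop:FD}
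(Full data, scalars)
Let $X,Y$ have unit variances and correlation $\rho\in[0,1]$, and let $W=(X,Y)$. If $\delta\ge\rho^2$, the minimum in~\eqref{eq:pp} is $0$, attained by $Z=Y-\rho X$. If $\delta<\rho^2$, the minimum is
\begin{equation}\label{eq:value}
-\frac12\log\Big(1-\big(\sqrt{\rho^2(1-\delta)}-\sqrt{(1-\rho^2)\delta}\,\big)^2\Big),
\end{equation}
attained by
\begin{equation}\label{eq:release}
Z^\star=(1-\delta)Y-\sqrt{\delta(1-\delta)}\;T .
\end{equation}
Here $T=(X-\rho Y)/\sqrt{1-\rho^2}$ if $\rho<1$, and $T$ is independent standard normal noise if $\rho=1$. For $\delta<\rho^2<1$, every optimal release equals $Z^\star$ almost surely.
\end{propn}

In~\cite{TWI}, the release~\eqref{eq:release} is displayed without a restriction on $\delta$, but the proof there also uses $Y-\rho X$ once $\delta\ge\rho^2$. The two releases agree at $\delta=\rho^2$. Our proof is in Appendix~\ref{app:FD}.

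\section{Conclusion}

In the full data problem, one linear adversary certifies the optimal leakage against all feasible releases. The proofs also show why access to $X$ helps. The adversary's error is the sum of the two terms $X-aY$ and $a(Y-Z)$. A mechanism that sees only $Y$ must leave them orthogonal when $a=\rho$, so their squared lengths add. A mechanism that also sees $X$ can make them parallel, so their lengths add.

\begin{thebibliography}{99}

\bibitem{ALB} E.~Akyol, C.~Langbort, and T.~Ba\c{s}ar. Privacy constrained information processing. arXiv:1510.03495, 2015.

\bibitem{BA} D.~Barber and F.~Agakov. The IM algorithm: A variational approach to information maximization. In \emph{Advances in Neural Information Processing Systems}, 2003.

\bibitem{BWI} Y.~O. Basciftci, Y.~Wang, and P.~Ishwar. On privacy-utility tradeoffs for constrained data release mechanisms. In \emph{Information Theory and Applications Workshop}, 2016.

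\bibitem{CF} F.~P. Calmon and N.~Fawaz. Privacy against statistical inference. In \emph{Allerton Conference on Communication, Control, and Computing}, 2012.

\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.

\bibitem{EL} L.~El~Ghaoui and H.~Lebret. Robust solutions to least-squares problems with uncertain data. \emph{SIAM J. Matrix Anal. Appl.}, 18(4), 1997.

\bibitem{KGY} E.~Kaz{\i}kl{\i}, S.~Gezici, and S.~Y\"uksel. Quadratic privacy-signaling games and the MMSE information bottleneck problem for Gaussian sources. arXiv:2005.05743, 2020.

\bibitem{RFD} D.~Rebollo-Monedero, J.~Forn\'e, and J.~Domingo-Ferrer. From $t$-closeness-like privacy to postrandomization via information theory. \emph{IEEE Trans. Knowl. Data Eng.}, 22(11), 2010.

\bibitem{SRP} L.~Sankar, S.~R. Rajagopalan, and H.~V. Poor. Utility-privacy tradeoffs in databases: An information-theoretic approach. \emph{IEEE Trans. Inf. Forensics Security}, 8(6), 2013.

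\bibitem{TWI} A.~Tripathy, Y.~Wang, and P.~Ishwar. Privacy-preserving adversarial networks. arXiv:1712.07008, 2017.

\bibitem{XCM} H.~Xu, C.~Caramanis, and S.~Mannor. Robust regression and Lasso. arXiv:0811.1790, 2008.

\bibitem{ZDA} H.~Zhao, C.~Dan, B.~Aragam, T.~S. Jaakkola, G.~J. Gordon, and P.~Ravikumar. Fundamental limits and tradeoffs in invariant representation learning. \emph{J. Mach. Learn. Res.}, 23, 2022.

\end{thebibliography}

\appendices

\section{Proofs of Propositions}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:UD}}\label{app:UD}

\begin{proof}
Rescale so that $\sigma_X=\sigma_Y=1$. If $\delta\ge1$, the stated release is $Z=0$, which is feasible and leaks nothing. Let $\delta<1$. The variable $X-\rho Y$ is independent of $Y$, and hence of $(Y,Z)$ by the Markov condition. Therefore
\begin{equation}\label{eq:pyth}
\|X-\rho Z\|^2=1-\rho^2+\rho^2\|Y-Z\|^2,
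\end{equation}
and Lemma~\ref{lem:adv} gives the lower bound.

For the stated release, $Y-Z=\delta Y-U$ has variance $\delta$ and is uncorrelated with $Z$. So $X-\rho Z=(X-\rho Y)+\rho(Y-Z)$ is uncorrelated with $Z$ as well. These variables are jointly Gaussian, so the lemma holds with equality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:vec}}\label{app:vec}

\begin{proof}
Let $Z$ be feasible. For $i\le k$, the variable $X_i-\rho_iY_i$ is independent of the whole vector $Y$, and hence of $(Y,Z)$. Thus~\eqref{eq:pyth} holds in each of these coordinates. Guess $X_i$ by $\rho_iZ_i$ if $i\le k$ and $\|Y_i-Z_i\|\le1$, and by $0$ otherwise. With $d_i:=\min\{1,\|Y_i-Z_i\|^2\}$, Lemma~\ref{lem:adv} gives
\begin{equation}\label{eq:vec}
I(X;Z)\ge-\frac12\sum_{i=1}^k\log\big(\rho_i^2(w_i+d_i)\big).
\end{equation}
For the stated release, distinct coordinates are independent, and the first $k$ are as in Appendix~\ref{app:UD}. Hence it is feasible, has $d_i=\delta_i$, and gives equality in~\eqref{eq:vec}.

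It remains to see that $d_i=\delta_i$ makes the right side of~\eqref{eq:vec} smallest. This is trivial if $\delta=0$. Otherwise $t>0$ and $w_i+\delta_i>0$, and
\[
\log\frac{w_i+d_i}{w_i+\delta_i}\le\frac{d_i-\delta_i}{w_i+\delta_i}\le\frac{d_i-\delta_i}{t}.
\]
The first step is $\log x\le x-1$. The second holds because $w_i+\delta_i>t$ forces $\delta_i=0\le d_i$, while $w_i+\delta_i<t$ forces $\delta_i=1\ge d_i$. Now sum over $i\le k$ and use $\sum_i d_i\le\min\{\delta,k\}=\sum_i\delta_i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:FD}}\label{app:FD}

\begin{proof}
The release $Y-\rho X$ is independent of $X$ and has distortion $\rho^2$, which settles the case $\delta\ge\rho^2$.

Let $\delta<\rho^2$. Write $\rho=\cos\theta$ and $\sqrt\delta=\sin\alpha$ with $\theta,\alpha\in[0,\pi/2)$, so that $\varphi:=\theta+\alpha<\pi/2$. The variables $Y,T$ are independent standard normals, and $X=Y\cos\theta+T\sin\theta$. Rotate them to the independent standard normals $G=Y\cos\alpha-T\sin\alpha$ and $N=Y\sin\alpha+T\cos\alpha$. Then
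\begin{align*}
Z^\star&=G\cos\alpha,\\
Y&=G\cos\alpha+N\sin\alpha,\\
X&=G\cos\varphi+N\sin\varphi .
\end{align*}
Put $a=\cos\varphi/\cos\alpha\in(0,1]$. This choice cancels $G$ and leaves $X-aY=(\sin\varphi-a\sin\alpha)N$. The coefficient is nonnegative, since $a\le1$ and $\alpha\le\varphi$. So every feasible $Z$ satisfies
\begin{equation}\label{eq:key}
\begin{split}
\|X-aZ\|&\le\|X-aY\|+a\|Y-Z\|\\
&\le(\sin\varphi-a\sin\alpha)+a\sin\alpha=\sin\varphi,
\end{split}
\end{equation}
and Lemma~\ref{lem:adv} gives $I(X;Z)\ge-\log\sin\varphi$.

The release $Z^\star$ is feasible because $Y-Z^\star=N\sin\alpha$. It attains the bound because $X-aZ^\star=N\sin\varphi$ is a centered Gaussian independent of $Z^\star$. The value $-\log\sin\varphi$ equals~\eqref{eq:value}, since $\cos\varphi=\cos\theta\cos\alpha-\sin\theta\sin\alpha$.

Finally, let $\rho<1$, so that $X-aY$ is a positive multiple of $N$. By the lemma, an optimal $Z$ must give equality throughout~\eqref{eq:key}. Then $Y-Z$ is a nonnegative multiple of $N$ with norm $\sin\alpha$, that is, $Z=Z^\star$ almost surely.
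\end{proof}

\end{document}
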